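# Predetermined gradient descent: the sharp silver bound in dimension $(\log\log N)^{2+o(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to absolute constants, the minimax terminal objective gap of $N$ predetermined gradient steps on smooth convex functions in very small dimension. For large $N$ and $d\ge C(\log\log N)^2(\log\log\log N)^2$, the gap has order $N^{-s}$, where $s=\log_2(1+\sqrt2)$. The lower bound allows arbitrary real steps and has no logarithmic loss. This order was known for $d\ge N+1$. The earlier dimension-dependent bound reached the exponent $s$ for nonnegative steps when $d/\log N\to\infty$, and lost an unbounded factor.

## 1 Problem and results

Write $\mathcal F_d$ for the convex functions on $\mathbb R^d$ that have a minimizer and a 1-Lipschitz gradient. For $h\in\mathbb R^N$, run $x_{t+1}=x_t-h_{t+1}\nabla f(x_t)$. In the notation of Bell [1],

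$$W_{N,d}(h)=\sup_{\substack{f\in\mathcal F_d,\ x_*\in\arg\min f\\ \|x_0-x_*\|\le1}}\big(f(x_N)-f(x_*)\big),\qquad V^+_{N,d}=\inf_{h\ge0}W_{N,d}(h),\qquad V^{\mathbb R}_{N,d}=\inf_{h\in\mathbb R^N}W_{N,d}(h).$$

Put $\rho=1+\sqrt2$, $s=\log_2\rho$ and $\nu=1/s$. The letters $c,C$ denote positive absolute constants that may change between formulas.

**Theorem 1.1.** *There are absolute constants $c,C,N_0$ such that, if $N\ge N_0$ and*

$$d\ge C(\log\log N)^2(\log\log\log N)^2,\tag{1}$$

*then*

$$cN^{-s}\le V^{\mathbb R}_{N,d}\le V^+_{N,d}\le CN^{-s}.\tag{2}$$

*In the same range, every real schedule with $W_{N,d}(h)\le N^{-s}$ satisfies*

$$\sum_t|h_t|\le CN^s,\qquad \#\{t:|h_t|>\tau\}\le CN\tau^{-\nu}\quad(\tau>0).\tag{3}$$

The upper bound in (2) is known in every dimension [6, 7, 8]; see [1, (4)] for an explicit constant. We prove the lower bound and (3).

### 1.1 Relation to known bounds

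Ye–Liu [3], developing the checkpoint constructions of Ma–Chen [5] and Jung–Cho–Yun [4], proved the lower bound $N^{-s-o(1)}$ for nonnegative steps in unrestricted dimension. Bell [1, Theorem 3.1] obtained

$$V^+_{N,d}\ge cN^{-s}(\log N)^{-0.40997\ldots}\exp\Big[-0.34560\ldots\frac{(\log N)^2}{d}-C\frac{(\log N)^3}{d^2}\Big]\qquad(d\ge C\log N),$$

together with the exponent $1.5570595$ for real steps. For $d=o(\log N)$, the lower bounds of [1] are $N^{-2+o(1)}$. Jeong–Hong [2, Theorem 1.1] then proved the bound $cN^{-s}$ for real steps. Their statement takes a supremum over all dimensions, so it applies for $d\ge N+1$.

Theorem 1.1 removes both the logarithmic factor and the dimension penalty from Bell's bound, and extends it to real steps. It also reduces the dimension in the Jeong–Hong theorem from $N+1$ to (1).

The circular arc and the backward construction in Section 3.1 come from [3]. Three further ideas come from [2]:

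- averaging scalar quadratics to count large steps;
- averaging over step thresholds with a stable form of the silver inequality;
- replacing most arcs by an orthogonal sum of five scalar trajectories on four consecutive intervals.

We prove the versions that we use. The new ingredient is the embedding in Section 4. An auxiliary coordinate gives each local trajectory a margin in the interpolation inequalities. This margin allows trajectories at distant scales to share coordinates, while trajectories at comparable scales use almost orthogonal directions. Only $O(\log^3N)$ local trajectories need to be realized at once.

## 2 Scalar polynomial estimates

From now on $N$ is large, $d$ satisfies (1), and $h$ is a real schedule with $w:=W_{N,d}(h)\le N^{-s}$.

For a list $I$ of consecutive steps, let $\Sigma(I)$ be its sum and $A(I)$ the sum of its absolute values. Let $M(I)\ge0$ be the largest sum of a consecutive sublist, with the empty sublist allowed. Put

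$$S=A(h),\qquad \sigma_0=N^s/4,\qquad \Phi(\sigma)=\sum_t\min\{(h_t)_+/\sigma,1\}.$$

Consider the Huber function of slope $1/(1+2S)$, started at $1$. All iterates stay on its affine branch, so

$$w\ge\frac1{2(1+2S)}.\tag{4}$$

It therefore suffices to prove (3).

**Lemma 2.1** (Large steps). *We have $S\le N^C$. There is an absolute $\alpha\in(0,1]$ such that, for $1\le\tau\le\sigma\le\sigma_0$,*

$$\sum_t\log(1+|h_t|/\sigma)\le C\Phi(\sigma),\qquad \Phi(\sigma)\le2\Phi(\tau)(\tau/\sigma)^{2\alpha}.\tag{5}$$

*If $K\ge1$ and $I_1,I_2,\dots$ are disjoint lists with $A(I_i)>K\tau$, then*

$$\sum_i\big(1+\log(A(I_i)/\tau)\big)\le C\Phi(\tau)\big[K^{-\alpha}+(\tau/\sigma_0)^\alpha\big].\tag{6}$$

*Proof.* Let $p(\mu)=\prod_t(1-\mu h_t)$. Scalar quadratics give $\mu p(\mu)^2\le2w$ on $[0,1]$, so $|\mu p(\mu)|\le1$ there. Markov's inequality bounds the second and third derivatives of $\mu p(\mu)$ by $N^C$. At zero, these derivatives determine the first two elementary symmetric functions of $h$. Hence $\sum h_t^2\le N^C$, and $S\le N^C$.

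On $[1/(2\sigma),1/\sigma]$ we have $|p|\le1$. Average $\log|p|$ over this interval and use

$$2\int_{1/2}^1\log|1-\mu u|\,d\mu\ge\tfrac12\log(1+|u|)-C\min\{u_+,1\}.$$

For $u\le0$, this follows from $(1+|u|/2)^2\ge1+|u|$. For $u>0$, the left side is $O(u)$ near zero, is locally bounded, and is at least $\log(u/4)$ for $u\ge4$. This proves the first part of (5).

Since $\min\{u/K,1\}\le\log(1+u)/\log(1+K)$ for $u\ge0$, some absolute $K_0\geq2$ satisfies $\Phi(K_0\sigma)\le\Phi(\sigma)/2$. Iteration gives the second part.

For (6), take $\sigma=\min\{K\tau,\sigma_0\}$. The $i$th summand is at most $C(1+\log(\sigma/\tau))\sum_{t\in I_i}\log(1+|h_t|/\sigma)$. Now apply (5). $\square$

## 3 Local paths

We use a small absolute constant $\delta>0$ and a threshold $\tau\in[\tau_0,\sigma_0]$, where $\tau_0$ is sufficiently large in terms of $\delta$. Constants do not depend on $\delta$ or $\tau_0$ unless indicated. The notation $o(1)$ refers to $\tau\to\infty$. Put

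$$T=(\log\tau)^{2/\alpha},\qquad R=(\log\log\tau)^{2/\alpha},\qquad P=\sqrt\tau,\qquad m(I)=\max\{M(I),\tau/16\}.$$

A *segment* $(I,b)$ is a list $I$ of $n\ge0$ real steps followed by one step $b\ge\tau/16$. A *path* for these steps consists of points $x_0,\dots,x_{n+1}$, vectors $g_0,\dots,g_n$ and numbers $F_0,\dots,F_n$ such that $x_{t+1}=x_t-h_{t+1}g_t$ and

$$\langle g_t,z_u\rangle\le F_u+F_t^*\quad(0\le t,u\le n),\qquad\text{where } z_t=x_t-g_t,\quad F_t^*=\langle g_t,z_t\rangle-F_t.\tag{7}$$

Translations, linear isometries and orthogonal sums preserve paths. So does scaling, which multiplies vectors by $G$ and values by $G^2$.

The next lemma is a form of smooth convex interpolation [9].

**Lemma 3.1** (Realization). *If (7) holds and all $F_t,F_t^*$ are nonnegative, then some convex 1-smooth function has $f(0)=\min f=0$, $\nabla f(x_t)=g_t$ and $f(x_t)\ge F_t$.*

*Proof.* The function $\max\{0,\max_t(\langle g_t,\cdot\rangle-F_t^*)\}$ vanishes at zero. At $z_t$ it has value $F_t$ and subgradient $g_t$. Take its Moreau envelope. $\square$

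### 3.1 An arc with real steps

**Lemma 3.2** (Arc path). *Every segment has a path in $\mathbb R^2$ that starts on the first axis and ends at $(0,y)$, with $(1-C/\log\tau)b\le y\le2b$. For $t\le n$,*

$$0\le x_t^{(1)}\le M(I)+P,\qquad |z_t^{(2)}|\le P,\qquad g_t^{(1)}\ge0\ge g_t^{(2)},\qquad \|g_t\|\le1,$$

$$F_t\ge\max\{0,z_t^{(1)}\},\qquad F_t^*\ge-P.$$

*Proof.* Let $\eta=4\pi/\log\tau$. Let $\mathcal K$ be the intersection of the nonnegative quadrant with the disc centered at $(\eta,-\eta)$ whose boundary passes through $(1,0)$. This boundary also passes through $(0,1-2\eta)$, and $\mathcal K$ lies in the unit disc. Write $\Pi$ for projection onto $\mathcal K$.

Follow $\dot x=\Pi(x)$ from $(0,1-2\eta)$, using polar coordinates $(r,\phi)$ about the center. Until $\Pi(x)=(1,0)$,

$$\tfrac12\le\dot r\le1,\qquad r\dot\phi=-\eta(\sin\phi+\cos\phi)\le-\eta/2.$$

The angle has to decrease by $\pi/2$, which takes time at most $e^{\pi/\eta}=\tau^{1/4}$. The curve then continues horizontally. Its tangent turns monotonically from vertical to horizontal.

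This curve, the vertical segment from $0$ to its start, and the positive first axis bound a closed convex set $\Omega$. On $\Omega$ we have $0\le x^{(2)}\le P-1$, and $\Pi(x)=(1,0)$ whenever $x^{(1)}>P$. The field $\Pi$ is tangent to $\partial\Omega$ and vanishes at the only corner.

Given $x'\in\Omega$ and any real $a$, Brouwer's theorem gives a fixed point $x$ of the bounded map $x\mapsto\Pi_\Omega(x'+a\Pi(x))$. The vector $v=x'+a\Pi(x)-x$ is normal to $\Omega$ at $x$, hence orthogonal to $\Pi(x)$. Therefore $\|v\|^2=\langle v,x'-x\rangle\le0$, and $x-a\Pi(x)=x'$.

Construct the points backward in $\Omega$ from $x_n=(0,1-2\eta)$. Set $g_t=\Pi(x_t)$ and $F_t=\langle g_t,z_t\rangle=\max_{g\in\mathcal K}\langle g,z_t\rangle$. Then (7) holds with $F_t^*=0$. If $x_t^{(1)}>P$, sum the updates up to the next time at which this coordinate is at most $P$. This gives $x_t^{(1)}\le P+M(I)$.

Finally, translate the second coordinate so that it starts at zero, and reverse its sign. This lowers each $F_t^*$ by at most $P$ and gives the stated bounds. $\square$

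### 3.2 A scalar margin

**Lemma 3.3** (Margin path). *Let $\ell>0$ and $H\ge\max\{A(I)+b,\tau\}$. The segment $(I,b)$ has a scalar path that ends at zero and satisfies, for $t\le n$,*

$$\tfrac34\ell\le z_t\le x_t\le C\ell\, m(I)/\tau,\qquad 0<g_t\le32\ell/\tau,$$

$$F_t\ge\frac{\ell^2}{16H},\qquad F_t^*\ge\frac{g_t\ell}2\ge\frac{\ell^2}{8H}.$$

*Inequality (7) also holds between any two such paths with the same $\ell,H,\tau$.*

*Proof.* Put $\gamma_0=\ell/(4H)$, $\gamma_1=32\ell/\tau$ and

$$\chi(z)=\gamma_0\ell/2+\max\{\gamma_0(z-\ell),\gamma_1(z-\ell)\}.$$

Let $g(x)$ be the point of $[\gamma_0,\gamma_1]$ nearest to $x-\ell$. Then $g(x)\in\partial\chi(x-g(x))$.

Start from $x_n=\ell+\ell/(b-1)$, which the step $b$ maps to zero. Since $g$ is bounded and continuous, earlier points exist by the intermediate value theorem. Take $F_t=\chi(z_t)$. Convexity of $\chi$ gives (7), and $F_t^*=g_t\ell-\gamma_0\ell/2$.

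The gradient is constant below $\ell+\gamma_0$ and above $\ell+\gamma_1$. Summing updates up to the next exit from either region gives

$$\ell+\gamma_0-\gamma_0H\le x_t\le\ell+\gamma_1+\gamma_1M(I).$$

The remaining bounds follow. $\square$

### 3.3 Five partitions

An arc loses a factor $1+O(1/\log\tau)$, and these losses are not summable over dyadic thresholds. The next path avoids the loss when the steps are close to silver proportions.

Let $I=(J_1,b_-,J_2,b_0,J_3,b_+,J_4)$, with halves $I_-=(J_1,b_-,J_2)$ and $I_+=(J_3,b_+,J_4)$. For weights $w_\pm$, define

$$\theta_0=\log\frac{b_0M(I)}{M(I_-)M(I_+)},\quad \theta_-=\log\frac{b_-M(I_-)}{M(J_1)M(J_2)},\quad \theta_+=\log\frac{b_+M(I_+)}{M(J_3)M(J_4)},$$

$$\bar\theta=\tfrac56\theta_0+w_-\theta_-+w_+\theta_+.\tag{8}$$

Call $I$, with these weights, *balanced* if $b_0\ge\tau/3$, if the numbers $M(J_i)/b_0$, $\rho b_\pm/b_0$ and $30w_\pm/11$ are all $1+O(\delta)$, and if

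$$M(J_i)-\Sigma(J_i)\le b_0/R^2\qquad(1\le i\le4).\tag{9}$$

**Lemma 3.4** (Five-partition path). *If $I$ is balanced, the segment $(I,b)$ has a path in $\mathbb R^5$ from $Xe$ to $(b-1)e'$, where $e,e'$ are orthonormal and*

$$X=(1+O(\delta))M(I),\qquad \log X\le\log M(I)-\bar\theta+C/\tau.$$

*At every time, $F^*=0$, $\|g\|\le C$, $\|z\|\le C\min\{F,M(I)\}$, and*

$$0\le\langle z,e\rangle\le(1+C\delta)F,\qquad \langle g,e\rangle\ge0,\qquad \langle g,e'\rangle\le0.36,\qquad \langle z,e'\rangle\le CF/R^2.\tag{10}$$

*Proof.* We first attach a positive sequence, called a clock, to a list of steps. It ends at $1$ and solves $\xi_t=\xi_{t-1}-h_t\min\{\xi_{t-1},1\}$ backward. Explicitly, $\xi_{t-1}=\xi_t+h_t$ if this is at least one, and $\xi_{t-1}=\xi_t/(1-h_t)$ otherwise.

By induction, $\xi_t-1$ is at most the largest prefix sum of the remaining steps. It is also at least their total sum. To see this, let $\vartheta(\xi)=\xi$ for $\xi\ge1$ and $\vartheta(\xi)=1+\log\xi$ for $\xi<1$. Concavity gives $\vartheta(\xi_t)\le\vartheta(\xi_{t-1})-h_t$, and $\vartheta(\xi)\le\xi$.

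By (9), every prefix and suffix of each $J_i$ has sum at least $-b_0/R^2$. Thus each clock used below equals the sum of its remaining steps, up to $O(b_0/R^2)$.

The five coordinates cut $I$ at the respective sets

$$\varnothing,\quad\{b_0\},\quad\{b_0,b_-\},\quad\{b_0,b_+\},\quad\{b_0,b_-,b_+\}.$$

On each resulting list, put $x_t=\gamma\xi_t$ and $g_t=\gamma\min\{\xi_t,1\}$, so that $z_t=\gamma(\xi_t-1)_+$. The last list has slope $\gamma=1$. At a cut of size $a$, require $-(a-1)\gamma$ to equal the next starting point. This determines all slopes.

The initial coordinates are

$$(X_1,\dots,X_5)=\rho^2b_0\big((1,-1,1,1,-1)+O(\delta)\big).$$

By the upper clock bound, $\log|X_k|$ is at most $\log M(I)+C/\tau$ minus the sum of the $\theta$'s over the $k$th cut set.

Choose probabilities

$$(p_1,\dots,p_5)=\big(\tfrac16,\ \tfrac56-w_--w_++u,\ w_--u,\ w_+-u,\ u\big),$$

where $u=1/5+O(\delta)$ solves the linear equation $\sum p_k/X_k=0$. The three cuts then have marginal probabilities $5/6,w_-,w_+$. Put $X^{-2}=\sum p_k/X_k^2$. Give $\mathbb R^5$ the inner product with coordinate weights

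$$\pi_k=p_kX^2/X_k^2,\qquad \pi=(5,9,5,5,6)/30+O(\delta).$$

The vectors $e=x_0/X$ and $e'=-(1,1,1,1,1)$ are orthonormal. Jensen's inequality gives $\log X\le\sum p_k\log|X_k|$, which is the claimed bound.

Set $F_t=\langle g_t,z_t\rangle$. All slopes have modulus between $1-O(\delta)$ and $C$. This gives the norm bounds and the upper bound on $\langle z,e\rangle$.

Let $v_i$ be the vector of slopes on $J_i$. Obtain $v_i^\circ$ by setting to zero the coordinates whose list ends with $J_i$; thus $v_4^\circ=0$. On $J_i$, including both endpoints, $g$ lies on the segment $[v_i^\circ,v_i]$. The following table is correct up to $O(\delta)$, and its last row is exact.

| $v$ | coordinates | $30\langle v,e\rangle$ | $30\langle v,e'\rangle$ |
|---|---|---|---|
| $v_1$ | $(1,-\rho,\rho^2,\rho,-\rho^2)$ | $16+36\rho$ | $6\rho-4$ |
| $v_1^\circ$ | $(1,-\rho,0,\rho,0)$ | $5+14\rho$ | $4\rho-5$ |
| $v_2$ | $(1,-\rho,-\rho,\rho,\rho)$ | $5+3\rho$ | $3\rho-5$ |
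| $v_2^\circ$ | $(1,0,0,0,0)$ | $5$ | $-5$ |
| $v_3$ | $(1,1,1,-\rho,-\rho)$ | $1+\rho$ | $11\rho-19$ |
| $v_3^\circ$ | $(1,1,1,0,0)$ | $1$ | $-19$ |
| $v_4$ | $(1,1,1,1,1)$ | $0$ | $-30$ |

Since $(6\rho-4)/30<0.35$, both gradient bounds in (10) follow.

On $J_i$ with $i\ge2$, we have $z=\zeta v_i+\zeta'v_i^\circ$ with $0\le\zeta\le\zeta'$. The table then gives $\langle z,e\rangle\ge0\ge\langle z,e'\rangle$. On $J_1$, the coordinates of $z$ have the signs of those of $e$, and $F\ge cb_0$. Moreover,

$$z=Xe-\sigma v_1+O(b_0/R^2),$$

where the elapsed sum $\sigma$ is at least $-b_0/R^2$. Since $\langle v_1,e'\rangle>0$, this completes (10).

It remains to check (7), which reads $\langle g_u-g_t,z_u\rangle\ge0$. Let $u$ belong to $J_i$ and $t$ to $J_j$. A coordinate can contribute negatively only if its slope on $J_j$ has the same sign as, and larger modulus than, its slope on $J_i$. Slopes on the same list are exactly equal. By the table, only $(i,j)=(4,1),(4,2),(3,1)$ remain.

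For $i=4$, the inequality reduces to $\langle g_t,e'\rangle\ge-1$, which the table gives. For $(3,1)$, the offending coordinates vanish in $v_1^\circ$, while

$$30\langle v_3-v_1,v_3^\circ\rangle=9-\rho+O(\delta)>0,\qquad 30\langle v_3-v_1,v_3\rangle=13+\rho+O(\delta)>0.\qquad\square$$

## 4 Chains in few coordinates

### 4.1 Cells

Append a virtual step $\tau$ to the schedule and cut the result into segments $(I_i,b_i)$. We build one path, called a *cell*, for each segment, working backward.

Cell $i$ owns a copy $\mathcal B_i$ of $\mathbb R^6$, with basis $e_1,\dots,e_6$, and lives in $\mathcal B_i\oplus\mathcal B_{i+1}$. It has a scale $G_i>0$ and runs from $G_ia_i$ to $G_{i+1}a_{i+1}$. Here $a_i\in\mathcal B_i$ is a nonnegative combination of $e_1,e_2,e_3$. Let $\bar a_i$ be its projection on the span of $e_1,e_2$.

Every cell contains two orthogonal summands. One is a margin path along $e_3$, scaled by $G_i$. The other is an arc path, scaled by $\beta_iG_i$, with its first axis along $e_1$.

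A *plain* cell has only these summands. The second axis of its arc points along $a_{i+1}$, and the endpoint determines $\beta_iG_i$. There are three kinds of plain cells.

- A *light* cell has $A(I_i)+b_i\le T\tau$. It uses $(\ell,H)=(\tau/T,T\tau)$ and $\beta_i=1$.
- A *heavy* cell has $A(I_i)+b_i>T\tau$. Let $K$ be the least number $T^{2^k}$, $k\in\mathbb N$, with $A(I_i)+b_i\le K\tau$. The cell uses $\ell=H=K\tau$. We choose $\beta_i\in(K^{-2},1]$ so that $G_i$ is an integer power of $K^2$.
- An *end* cell uses $\ell=H=S+\tau$ and $\beta_i=1$. The last cell is an end cell, has scale one, and exits into an additional block. The first cell may also be an end cell.

A *mixed* cell uses the margin parameters of a light cell. It adds a five-partition path scaled by $G_i$. The vector $e$ is placed along $e_2$, the vector $e'$ along $\bar a_{i+1}$, and the other three directions along $e_4,e_5,e_6$. The arc now exits along $e_3\in\mathcal B_{i+1}$. Thus the arc supplies only the next margin coordinate, and the endpoint determines both $G_i$ and $\beta_i$.

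We allow a mixed cell only under the following conditions.

- (M1) The list $I_i$ is balanced, $b_i\le R\tau$, and $A(I_i)+b_i\le T\tau$.
- (M2) Cell $i+1$ is light or mixed, and $m(I_{i+1})\le(\rho+\delta)b_i$.
- (M3) $\|\bar a_{i+1}\|\ge m(I_{i+1})/4$.

By backward induction, a light or mixed cell has $\|\bar a_i\|\le2m(I_i)$. Its $e_3$-coordinate starts between $3\tau/(4T)$ and $Cm(I_i)/T$, in units of $G_i$. The endpoint equations therefore give

$$c\le\frac{G_{i+1}}{G_i}=\frac{b_i-1}{\|\bar a_{i+1}\|}\le CR,\qquad \frac c{RT}\le\beta_i\le\frac CT\qquad\text{for a mixed cell } i.\tag{11}$$

The *gain* of a cell is the logarithm of the ratio of its final norm to its initial norm. By Lemmas 3.2–3.4, it is at least

$$\log\frac{b_i}{m(I_i)}+\begin{cases}-C/\log\tau&\text{for a light cell},\\ -C\log\big((A(I_i)+b_i)/\tau\big)&\text{for a heavy cell},\\ \bar\theta-C/T&\text{for a mixed cell}.\end{cases}\tag{12}$$

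Suppose (M2) holds and (M3) fails. Then cell $i+1$ is light and $\|a_{i+1}\|\le m(I_{i+1})/3$. Its gain therefore exceeds the bound (12) by at least one.

### 4.2 Sharing coordinates

**Proposition 4.1** (Embedding). *A chain of $n$ cells can be realized by a convex 1-smooth function with minimizer zero in dimension*

$$C\big(\log T\,(\log R)^2+\log\log N\big)\log(2n).$$

*The realization preserves the norm of every iterate, and its terminal gap is at least the last value $F$ of the last cell.*

*Proof.* Write the data of each cell in units of its scale. Put $F_{\min}=\tau/(32T^3)$, so that $P=o(F_{\min})$. By Lemmas 3.2–3.4, $F^*$ is at least half the contribution of the margin path. Hence every cell satisfies

$$F\ge F_{\min},\qquad F^*\ge F_{\min},\qquad F_{\min}\|g\|^2\le CF^*.\tag{13}$$

*Colors.* Give separate colors to the blocks of the end cells and to the additional block. For any other $i$, the color records $i\bmod3$ and the kind of the cell. For a heavy cell, it also records $K$. For a light or mixed cell, it also records

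$$\lfloor\log G_i\rfloor\bmod\lceil10\log T\rceil,\qquad \lfloor\log\beta_i\rfloor,\qquad \lfloor\log(G_i/G_{i-1})\rfloor.$$

The last entry is left blank unless cell $i-1$ is mixed. By (11) and $S\le N^C$, there are $O(\log T\,(\log R)^2+\log\log N)$ colors.

Fix a small absolute $\epsilon>0$. In dimension $C\log(2n)$ there are $n$ unit vectors with pairwise inner products in $[0,\epsilon]$. Indeed, Hoeffding's inequality supplies normalized sign vectors $v$ with inner products in $[-\epsilon/2,\epsilon/2]$. Replace each by $(\sqrt{1-\epsilon/2}\,v,\sqrt{\epsilon/2})$.

Use one such family for each color, in mutually orthogonal spaces. Assign distinct vectors $u_i$ to the blocks, and embed $\mathcal B_i$ as $\mathbb R^6\otimes u_i$. Consecutive blocks are orthogonal, so each cell is embedded isometrically. By Lemma 3.1, it remains to check (7) between different cells.

*Cross terms.* Take $(z,F)$ from cell $i$ and $(g,F^*)$ from cell $j\ne i$. Split $z=(z^\circ,z^+)$ and $g=(g^\circ,g^+)$ into their parts in the cell's own block and in the next block. Put $\omega_{ij}=\langle u_i,u_j\rangle$ and $Q=G_i^2F+G_j^2F^*$. We need

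$$G_iG_j\big[\omega_{ij}\langle z^\circ,g^\circ\rangle+\omega_{i+1,j+1}\langle z^+,g^+\rangle+\omega_{i,j+1}\langle z^\circ,g^+\rangle+\omega_{i+1,j}\langle z^+,g^\circ\rangle\big]\le Q.\tag{14}$$

We show that each inner product, multiplied by $G_iG_j$, is at most $CQ$ when its two blocks have the same color. We also show that it is at most $Q$ when the two blocks coincide. This suffices. For $|i-j|=1$, only one term of (14) is present. For $|i-j|\ge2$, every coefficient $\omega$ lies in $[0,\epsilon]$.

*Arc exits.* By (13),

$$PG_iG_j(1+\|g\|)\le C(P/F_{\min})Q=o(Q).\tag{15}$$

This controls the contribution of the arc to $z^+$. Its contribution to $g^+$ is a nonpositive combination of $e_1,e_2,e_3$, of norm at most one. The corresponding coordinates of $z^\circ$ are at least $-1,0,0$, so their product is also controlled by (15).

Apart from $\langle z^\circ,g^\circ\rangle$, only the exits of five-partition paths remain.

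*Heavy cells.* A heavy cell never follows a mixed cell, so only $\langle z^\circ,g^\circ\rangle$ remains for a heavy color. Here $F,F^*\ge cK\tau$, $\|z\|\le CK^2\tau$ and $\|g\|\le CK$.

If $G_i\ne G_j$, the scales differ by a factor of at least $K^2$, and the term is at most $CQ$. If $G_i=G_j$, the product of the arc coordinates is at most $CK\tau\le CF$. The product of the margin coordinates is at most $F+2F^*$, by the last assertion of Lemma 3.3.

*Light and mixed cells.* Now $\|z\|\|g\|\le CT\tau\le CT^4F_{\min}$. Two blocks of the same color have scales whose ratio is either less than $3$ or at least $T^9$. In the second case, (11) shows that $G_i$ and $G_j$ differ by a factor of at least $T^5$, so the term is $o(Q)$.

Suppose therefore that the two blocks have comparable scales. Their values of $\beta$ are comparable too. We treat the four terms in order.

For $\langle z^\circ,g^\circ\rangle$, the $e_1$-coordinate of $z^\circ$ is at most $F/\beta_i$, and that of $g^\circ$ lies in $[0,\beta_j]$. The five-partition parts contribute at most $CF$. The margins contribute at most $F+2F^*$. The term is thus at most $CQ$.

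For $\langle z^+,g^+\rangle$, a contribution remains only if cell $i$ is mixed. The common color then forces cell $j$ to be mixed, with $G_j\le CG_i$. The five-partition part of $z$ has norm at most $CF$, so the term is at most $CQ$.

For $\langle z^\circ,g^+\rangle$, a contribution remains only if cell $j$ is mixed. Its five-partition gradient points along $\bar a_{j+1}/\|\bar a_{j+1}\|$, with a coefficient in $[-C,0.36]$. A negative coefficient is covered by (15). By (M3), the $e_1$-coordinate of this direction is at most $C\beta_{j+1}\le C\beta_i$. Also $G_j\le CG_{j+1}\le CG_i$. By (10), the term is at most $CQ$.

If $i=j+1$, we need a sharper estimate. Lemmas 3.2 and 3.4 give $\langle z^\circ,\bar a_i\rangle\le(1+C\delta)m(I_i)F$. By (11) and (M2), the term is at most

$$0.36\,(1+C\delta)\frac{m(I_i)}{b_j-1}G_i^2F+o(Q)\le(0.36\rho+C\delta+o(1))Q\le Q.$$

For $\langle z^+,g^\circ\rangle$, a contribution remains only if cell $i$ is mixed. The $e_1$- and $e_2$-coordinates of $g^\circ$ lie in $[0,C]$, and $G_j\le CRG_i$. The last inequality of (10) bounds the term by $CG_i^2F/R+o(Q)=o(Q)$. This includes the case $j=i+1$ and completes (14). $\square$

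**Corollary 4.2** (Short chains). *If a chain has $O(\log^3N)$ cells, the total gain of its cells other than the end cells is at most $CB(\tau)$, where $B(\tau)=\log(2+S/\tau)$.*

*Proof.* We have $\log T\le C\log\log N$ and $\log R\le C\log\log\log N$. By (1), the chain can be realized in dimension $d$.

Put $D=1+S/\tau$. An end cell has $\|a_i\|\le CD^2\tau$, final norm at least $c\tau G_i$, and $F\ge D\tau/16$. If the other cells have total gain $\gamma$, normalizing the initial distance gives $w\ge ce^{2\gamma}D^{-7}/\tau$. Now use $w\tau\le1$. $\square$

## 5 The threshold potential

At threshold $\tau$, the steps exceeding $\tau$ are *checkpoints*. They separate the schedule into $q(\tau)$ possibly empty *gaps*.

### 5.1 A scalar inequality

Put

$$\kappa=(2-\sqrt2)\nu,\qquad u_0=(2-\sqrt2)^s,\qquad \varphi(u)=u^\nu-\kappa\log u\quad(u\ge u_0).$$

Then $\varphi'(u_0)=0$ and $\varphi(u_0)>0$. Extend $\varphi$ by the constant $\varphi(u_0)$ on $[0,u_0]$. The result is nondecreasing and continuously differentiable. The next lemma is a form of the inequality used in [2, Lemma 3.2].

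**Lemma 5.1** (Silver splitting). *For $x,y\ge0$, the quantity $E(x,y)=\varphi(x)+\varphi(y)-\varphi(x+y+1)$ is nonnegative. It is at least some $c_\delta>0$ unless $|x-\rho|\le\delta$ and $|y-\rho|\le\delta$.*

*Proof.* Raising a variable to $u_0$ cannot increase $E$, so assume $u_0\le x\le y$. We have $E\ge\varphi(x)-\nu(x+1)y^{\nu-1}$, which exceeds a positive constant outside a compact set. At $x=u_0$, the derivative $\partial_xE$ is negative.

At an interior critical point, $\varphi'(x)=\varphi'(y)=\varphi'(x+y+1)$. Since

$$\varphi''(u)=\frac{\nu\,[\,2-\sqrt2-(1-\nu)u^\nu\,]}{u^2},$$

the function $\varphi'$ strictly increases up to some $u_1$ and then strictly decreases. Hence $x=y<u_1<2x+1$. On this range $\varphi'(x)-\varphi'(2x+1)$ strictly increases, so there is at most one critical point.

The identities $2\rho+1=\rho^2$ and $\rho^\nu=2$ show that $(\rho,\rho)$ is critical and that $E(\rho,\rho)=0$. It is therefore the unique global minimizer. Compactness gives $c_\delta$. $\square$

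Define

$$\mathcal L(\tau)=\tau^\nu\Big[\sum_{\text{gaps }I}\varphi\big(M(I)/\tau\big)+\kappa\sum_{h_t>\tau}\log(h_t/\tau)\Big],\qquad \Theta(\tau)=\sum_{(I,b)}\log\frac b{\max\{M(I),u_0\tau\}}.$$

The last sum runs over the nonfinal gaps $I$ and their following checkpoints $b$. Positivity of $\varphi$, and direct differentiation away from the step sizes, give

$$\mathcal L(\tau)\ge c\tau^\nu q(\tau),\qquad \frac{d\mathcal L}{d(\tau^\nu)}\le\kappa\Theta(\tau)+C.\tag{16}$$

Rank the steps by size, breaking ties by index. For a step $v$ of size $b_v$, let $I_v'$ and $I_v''$ be the maximal lists of lower-ranked steps immediately to its left and right. Put $I_v=(I_v',b_v,I_v'')$. The top-ranked steps of $I_v'$ and $I_v''$ are the *children* of $v$. For $b_v>0$, put

$$\Delta_v=M(I_v')+b_v+M(I_v'')-M(I_v)\ge0.$$

When the threshold reaches $b_v$, the two lists merge. By Lemma 5.1, the potential drops by

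$$j_v=b_v^\nu\big[\varphi(M(I_v')/b_v)+\varphi(M(I_v'')/b_v)-\varphi(M(I_v)/b_v)\big]\ge0.$$

Write $\mathcal J(\tau)=\sum_{\tau_0<b_v\le\tau}j_v$.

### 5.2 Steps away from silver proportions

Call $v$ *regular* if $b_v\ge\exp(\delta^{-2})$ and

$$|M(I_v')/b_v-\rho|\le\delta,\qquad |M(I_v'')/b_v-\rho|\le\delta,\qquad \Delta_v\le b_v/\sqrt{\log b_v}.$$

A regular step has two children. A regular child of a regular step is smaller by a factor $\rho+O(\delta)$. Call $v$ *flawed* if it or one of its children is not regular. Let $n_f(\tau)$ count the flawed steps exceeding $\tau/16$.

**Lemma 5.2** (Cost of flawed steps). *For $\tau\ge\tau_0$,*

$$\int_{\tau_0}^\tau\frac{n_f(\sigma)}{\log\sigma}\,d(\sigma^\nu)\le\frac{C_\delta}{\sqrt{\log\tau_0}}\big[\mathcal J(\tau)+N\tau_0^\nu+q(\tau)\tau^\nu\big].$$

*Proof.* An irregular step with $b_v>\tau_0$ has $j_v\ge c_\delta b_v^\nu/\sqrt{\log b_v}$. If one of the two proportions fails, this follows from Lemma 5.1. Otherwise $\Delta_v$ is too large, and it follows from $\varphi'(\rho^2)>0$.

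Suppose a regular step $v$ has an irregular child $u$. Let $\mathcal C$ consist of $u$ and its irregular descendants that are connected to it through irregular steps. Every regular child $u'$ of a member of $\mathcal C$ has $M(I_{u'})\le7b_{u'}$. Subadditivity of $M$ gives

$$b_v\le M(I_u)\le15\sum_{a\in\mathcal C}(b_a)_+,\qquad\text{hence}\qquad b_v^\nu\le15\sum_{a\in\mathcal C}(b_a)_+^\nu.$$

The sets $\mathcal C$ are disjoint, and their members are no larger than the corresponding $b_v$. Therefore

$$\sum_{v\text{ flawed},\ \tau_0<b_v\le\tau}\frac{b_v^\nu}{\sqrt{\log b_v}}\le C_\delta\big[\mathcal J(\tau)+N\tau_0^\nu\big].$$

Each step in this sum contributes at most $Cb_v^\nu/\log b_v$ to the integral. A smaller step contributes at most $C\tau_0^\nu/\log\tau_0$. A larger step contributes at most $\tau^\nu/\log\tau_0$. $\square$

### 5.3 Pieces and their scores

Call a gap $I$ *good* if it lies between two unflawed checkpoints, and if its top-ranked step and the two children of that step are unflawed. Denote these three inner steps by $b_0,b_-,b_+$. They decompose $I$ as in Section 3.3.

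Let $b_*$ be the smaller adjacent checkpoint, so that $b_*=(\rho+O(\delta))b_0$. The list $I$ is a good gap at every threshold in its *lifetime* $[b_0,b_*)$. Put

$$\lambda=(72/25)^s\in(\rho,\rho^2),\qquad w_\pm=\frac56\cdot\frac{(\lambda b_\pm)^\nu-b_0^\nu}{b_*^\nu-b_0^\nu}=\frac{11}{30}+O(\delta).\tag{17}$$

**Lemma 5.3** (Good gaps). *A good gap whose adjacent checkpoints are at most $R\tau$ is balanced.*

*Proof.* Only (9) needs checking. Let $u$ and $v$ be the preceding and following checkpoints. Write $H_t$ for the partial sums of the schedule, and let $I$ run from time $t_-$ to time $t_+$. Regularity of $b_0$ shows that $M(I)=H_{t_2}-H_{t_1}$, with $t_1$ before that step and $t_2$ after it.

A maximal sublist of $I_v$ contains $v$. If it starts at time $t_3$, then

$$H_{t_+}-H_{t_3}\ge M(I_v')-\Delta_v\ge M(I)-\Delta_v>M(I_+),$$

because $\Delta_v\le R\tau/\sqrt{\log\tau}=o(\tau)$. Thus $t_3$ precedes $b_0$, and $H_{t_2}-H_{t_3}\le M(I_v')$. It follows that $H_{t_2}-H_{t_+}\le\Delta_v$. By symmetry, $H_{t_-}-H_{t_1}\le\Delta_u$.

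Hence $M(I)-\Sigma(I)\le\Delta_u+\Delta_v$. Adding the values of $\Delta$ at the three inner steps gives

$$\sum_i\big(M(J_i)-\Sigma(J_i)\big)\le\frac{CR\tau}{\sqrt{\log\tau}}\le\frac{b_0}{R^2}.\qquad\square$$

We now cut an initial part of the schedule into segments called *pieces*.

A good gap $I$ and its following checkpoint $b$ form a *good piece*, with score $\log(b/M(I))+\bar\theta$.

For any other gap, consider two options: leave it uncut, or cut it at all steps exceeding $\tau/\lambda$. Each resulting segment $(J,b)$ is an *ordinary piece*, with score $\log(b/m(J))$. Choose the option with the larger total score. A final list that is not followed by a cut belongs to no piece.

Let $\Gamma(\tau)$ be the total score, and put $\bar\Theta(\tau)=\frac16\Theta(\tau)+\frac56\Theta(\tau/\lambda)$.

**Lemma 5.4** (Averaging over lifetimes). *There are at most $q(\tau/\lambda)$ pieces, of which at most $C(1+n_f(\tau))$ are ordinary. Moreover,*

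$$\int_{\tau_0}^\tau\bar\Theta\,d(\sigma^\nu)\le\int_{\tau_0}^\tau\Gamma\,d(\sigma^\nu)+C\delta\big[N\tau_0^\nu+q(\tau)\tau^\nu\big].$$

*Proof.* Each piece ends at a step exceeding $\tau/\lambda$, which gives the first count.

Consider an interior gap that is not good. Inspect its adjacent checkpoints, then its top-ranked step, then the children of that step. The first flawed step found exceeds $\tau/16$, and each step is found for at most two gaps.

The steps exceeding $\tau/\lambda$ within a gap form a rooted subtree. Since $\lambda<\rho^2$, each vertex of depth at least two has a flawed parent or grandparent. The subtree therefore has at most $3+6k$ vertices, where $k$ counts its flawed vertices. This bounds the number of ordinary pieces.

Since $u_0/\lambda>1/16$, the score of a gap that is not good is at least its contribution to $\bar\Theta$. A good gap contributes exactly

$$\log\frac b{M(I)}+\frac56\big(\theta_0+\theta_-\mathbf 1_{\sigma<\lambda b_-}+\theta_+\mathbf 1_{\sigma<\lambda b_+}\big)$$

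to $\bar\Theta(\sigma)$. By (8) and (17), this has the same integral over the lifetime as the score does.

The two integrands differ by $O(\delta)$. A lifetime that is only partly included contains $\tau_0$ or $\tau$. Such lifetimes give the stated error. $\square$

**Proposition 5.5** (Score bound). *For $\tau_0\le\tau\le\sigma_0$,*

$$\Gamma(\tau)\le CB(\tau)+C\frac{n_f(\tau)}{\log\tau}+C\big[q(\tau/\lambda)+\Phi(\tau)\big]\varepsilon(\tau),$$

*where*

$$\varepsilon(\tau)=\frac1{\log\tau\,(\log\log\tau)^2}+\Big(\frac\tau{\sigma_0}\Big)^\alpha.$$

*Proof.* Divide the pieces into consecutive windows of $\lceil\log^3N\rceil$ pieces, with a possibly shorter last window. We build a separate chain for each window. The steps after the window, with the virtual step, form the last end cell. The steps before the window, if any, form the first end cell.

Process the window backward. An ordinary piece becomes a light or heavy cell. A good piece becomes a mixed cell if (M1)–(M3) hold.

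Otherwise, cut the good piece at the set, among the five sets of Lemma 3.4, with the largest sum of $\theta$'s. This sum is at least $\bar\theta$, which is a convex combination of the five sums. Use light or heavy cells on the resulting segments, of which there are at most four. Call this a *replacement*.

By Corollary 4.2, each window has gain at most $CB(\tau)$. Since $B(\tau)\le C\log N$, the total gain of all windows is at most

$$CB(\tau)+Cq(\tau/\lambda)/\log^2N.$$

It remains to add the losses in (12).

Mixed cells lose at most $Cq(\tau/\lambda)/T$ in total. Heavy cells lose at most $C\Phi(\tau)\varepsilon(\tau)$, by (6) with $K=T$. Light cells from ordinary pieces lose at most $C(1+n_f(\tau))/\log\tau$.

The light cells of one replacement lose at most $C/\log\tau$. The inequality in (M2) holds whenever the next cell belongs to the window, because the checkpoint after a good gap is regular. By Lemma 5.3, a replacement therefore has one of four causes.

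1. The piece is last in its window. This loss is absorbed by the bound for the window.
2. An adjacent checkpoint exceeds $R\tau$. By (6) with $K=R$, these losses total at most $C\Phi(\tau)\varepsilon(\tau)$.
3. This piece or the next has absolute sum greater than $T\tau$. The same bound follows from (6) with $K=T$.
4. Condition (M2) holds and (M3) fails. The next cell then has an additional unit of gain, which covers the loss.

Adding these estimates proves the proposition. $\square$

## 6 Proof of Theorem 1.1

Let $\tau_1=c_1\sigma_0$, where $c_1$ is a small absolute constant. Define

$$\bar{\mathcal L}(\tau)=\tfrac16\mathcal L(\tau)+\tfrac56\lambda^\nu\mathcal L(\tau/\lambda),\qquad \Lambda=N\tau_0^\nu+\sup_{\tau_0\le\tau\le\tau_1}\bar{\mathcal L}(\tau)<\infty.$$

By (16), $q(\sigma)\le C\Lambda\sigma^{-\nu}$ for all $0<\sigma\le\tau_1$. Since $\nu<1$,

$$q(\tau/\lambda)+\Phi(\tau)\le q(\tau/\lambda)+\frac1\tau\int_0^\tau q(\sigma)\,d\sigma\le C\Lambda\tau^{-\nu}\qquad(\tau\le\tau_1).\tag{18}$$

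The bound $\varphi(u)\le C(1+u)$ and (5) give $\bar{\mathcal L}(\tau_0)\le CN\tau_0^\nu$.

Integrate (16), keeping the downward jumps of the first term of $\bar{\mathcal L}$. For $\tau_0\le\tau\le\tau_1$, Lemma 5.4 gives

$$\bar{\mathcal L}(\tau)+\tfrac16\mathcal J(\tau)\le CN\tau_0^\nu+C\delta\Lambda+\kappa\int_{\tau_0}^\tau\Gamma\,d(\sigma^\nu).\tag{19}$$

We integrate the three terms of Proposition 5.5.

First, (5) and (18) give

$$B(\sigma)\le\log(2+\sigma_0/\sigma)+\log(1+S/\sigma_0)\le\log(2+\sigma_0/\sigma)+Cc_1^\alpha\Lambda\tau_1^{-\nu}.$$

Its integral is at most $CN+Cc_1^\alpha\Lambda$.

Second, Lemma 5.2 bounds the contribution of the flawed steps by $C_\delta(\mathcal J(\tau)+\Lambda)/\sqrt{\log\tau_0}$.

Third, by (18), the last term contributes at most

$$C\Lambda\int_{\tau_0}^{\tau_1}\varepsilon(\sigma)\frac{d\sigma}\sigma\le C\Lambda\Big(\frac1{\log\log\tau_0}+c_1^\alpha\Big).$$

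Choose $\delta$ and $c_1$ small. Then choose $\tau_0$ large, and finally choose $N_0$ large enough that $\tau_1\ge\tau_0$. The multiple of $\mathcal J(\tau)$ is absorbed by the left side of (19), and the multiples of $\Lambda$ total at most $\Lambda/2$. Taking the supremum over $\tau$ gives $\Lambda\le CN\tau_0^\nu+\Lambda/2$.

Since $\tau_0$ is now an absolute constant, $\Lambda\le CN$. By (18), $\Phi(\tau_1)\le C$. Inequality (5) then gives $\log(1+S/\tau_1)\le C$, so $S\le CN^s$.

For $\tau_0\le\tau\le\tau_1$, the count in (3) follows from (5) and (18). For smaller $\tau$, use the bound $N$. For larger $\tau$, use the bound $S/\tau$. This proves (3).

By (4), every real schedule with $w\le N^{-s}$ has $w\ge cN^{-s}$. This proves the lower bound in (2). $\square$

## 7 Open questions

We do not determine the least dimension in which (2) holds, and Theorem 1.1 makes no assertion for fixed $d$. In (1), one factor $\log\log N$ counts colors, and the other separates cells of the same color. It would be interesting to remove either factor. The constants in (2) are not optimized, and the argument does not decide whether negative steps improve the leading constant.
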